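# CONVERGENCE CONDITIONS FOR THE POLAK–RIBIÈRE METHOD WITH GLOBAL LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

Powell proved in 1977 that the gradients of the Polak–Ribière method cannot stay away from zero if the step-lengths tend to zero. We keep his other assumptions, which are a continuous gradient, a bounded level set and searches that find the least function value along each direction, and we ask how much of the step-length condition is needed. It is proved that failure is possible only if the cosines of the angles between the search directions and the negative gradients have a finite sum, so that the search lines converge to one fixed line. We deduce that no step-length condition is needed when there are two variables, and an example shows that this is false for three. For any number of variables it is enough that the step-lengths tend to zero on a set of iterations of positive upper density. For six or more variables no set of density zero is enough.

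## 1. The Polak–Ribière algorithm

Let $F$ be a function of $n$ variables with gradient $g$, and let $x_1$ be a starting point. We write $F_k=F(x_k)$ and $g_k=g(x_k)$, and all norms are Euclidean. The algorithm of Polak and Ribière [7] takes $d_1=-g_1$ and, for $k>1$,

$$d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2. \tag{1.1}$$

The next point $x_{k+1}$ is any global minimizer of $F$ on the $k$th *ray* $\{x_k+\lambda d_k:\lambda\ge0\}$. We let $L_k$ be the whole line that contains this ray, $s_k=\|x_{k+1}-x_k\|$ the step-length, and $\theta_k$ the angle between $d_k$ and $-g_k$. We suppose throughout that no $g_k$ is zero. Then $F_k$ decreases strictly, to $F^*$ say, and

$$g_{k+1}^Td_k=0,\qquad g_k^Td_k=-\|g_k\|^2,\qquad d_{k+1}^T(g_{k+1}-g_k)=0. \tag{1.2}$$

Theorem 1 of Powell [8] gives the limit

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.3}$$

when the level set $\{x:F(x)\le F_1\}$ is bounded, $g$ is continuous and $s_k\to0$. Later Powell [9] found examples in which (1.3) fails, the iterates moving to and fro near a straight line. They have two variables if a search may accept any local minimum that reduces $F$, and three if it must accept the first one. Related examples, which concern variable metric methods in particular, are given by Dai [1], Mascarenhas [6] and Diao [2].

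On the positive side, Powell [10] proved (1.3) for two variables when $F$ has continuous second derivatives and bounded level sets and each search finds the first local minimum. That paper treats the DFP method, whose directions in two variables are also fixed by (1.2). Convergence for general $n$ can be secured by replacing $\beta_k$ by $\max(\beta_k,0)$, as Gilbert and Nocedal [3] show, or by using the special line search of Grippo and Lucidi [4]. Hager and Zhang [5] survey this work.

Here neither the algorithm nor the smoothness assumption of [8] is changed. Section 2 replaces $s_k\to0$ by much weaker conditions, and it shows that the approach to a straight line occurs in every case of failure. Section 3 uses this fact to remove the step-length condition when $n=2$. Unlike the searches of [10], ours may pass over points where $F$ exceeds $F_k$. Sections 4 and 5 give examples which show that the restriction to two variables is necessary, and that the density condition of Section 2 is the best possible when $n\ge6$.

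## 2. The limiting line

Suppose that the level set is bounded, with diameter $\Delta$, that $g$ is continuous, and that (1.3) fails. Then $\|g_k\|\ge\epsilon>0$ for all $k$. Let $\omega$ be the modulus of continuity of $g$ on a closed ball that contains all points within distance one of the level set. Put $u_k=d_k/\|d_k\|$ and $c_k=\cos\theta_k=\|g_k\|/\|d_k\|$. The bound

$$F(x_k+v)\le F_k+g_k^Tv+\|v\|\,\omega(\|v\|),\qquad \|v\|\le1, \tag{2.1}$$

gives $F_k-F_{k+1}\ge\tau(\epsilon c_k-\omega(\tau))$ for every $\tau\in(0,1]$. Hence $c_k\to0$.

Equations (1.1) and (1.2) provide the relation

$$u_{k+1}=-c_{k+1}\,g_{k+1}/\|g_{k+1}\|+\operatorname{sign}(\beta_{k+1})\sin\theta_{k+1}\,u_k \tag{2.2}$$

and Powell's inequality [8]

$$\tan\theta_{k+1}=|\beta_{k+1}|\,\|d_k\|/\|g_{k+1}\|\le\sec\theta_k\,\|g_{k+1}-g_k\|/\|g_k\|.$$

Since $\sin\theta_k\to1$, there are constants $k_0$ and $B\ge1$ such that

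$$c_k\le q_kc_{k+1},\qquad q_k=2\omega(s_k)/\epsilon\le B,\qquad k\ge k_0. \tag{2.3}$$

We combine (2.3) with two ideas. One, due to Gilbert and Nocedal [3], is that a bounded set has no room for many long steps in nearly the same direction. The other is that a negative $\beta_{k+1}$ sends the next ray back past $x_k$ on the downhill side. The global search then gains an amount that is of first order in $c_{k+1}$.

**Theorem 1.** *Let the level set be bounded and let $g$ be continuous. Then the algorithm of Section 1 gives the limit (1.3) if any one of the following conditions holds.*

(a) *The step-lengths tend to zero along a set $S$ of iterations that has positive upper density, which means $\limsup_{k\to\infty}|S\cap[1,k]|/k>0$.*

(b) *The sum $\sum\cos\theta_k$ is infinite.*

(c) *The lines $L_k$ do not converge, which is the case if the iterates have three limit points that are not collinear.*

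*Further, if (1.3) fails, then there is a constant $C$ such that*

$$\sum_{j\ge k}\cos\theta_j\le C(F_k-F^*),\qquad k\ge1, \tag{2.4}$$

*and the lines $L_k$ converge to a line $L$ that contains all limit points of the iterates and on which $F\ge F^*$.*

**Proof.** Let (1.3) fail. By (2.3) the product $q_{k_0}\cdots q_k$ is at least $c_{k_0}>0$. If (a) held, there would be $\alpha>0$ such that, for every $\eta\in(0,1)$, this product is at most $B^k\eta^{\alpha k}$ for infinitely many $k$. A small $\eta$ gives a contradiction. It remains to prove the last sentence of the theorem, which excludes (b) and (c).

Call $k\ge k_0$ a *leading* index if $c_j\le2^{j-k}c_k$ for all $j\ge k$. Choose $\sigma>0$ with $2\omega(\sigma)/\epsilon<1/(4B)$, and choose an integer $N>4\Delta/\sigma$. For a leading index, (2.3) gives

$$q_kq_{k+1}\cdots q_{k+N-1}\ge2^{-N}. \tag{2.5}$$

At least half of the lengths $s_k,\dots,s_{k+N-1}$ are therefore at least $\sigma$, for otherwise the product is less than $(4B)^{-N/2}B^{N/2}$. Also every factor is at least $(2B)^{-N}$, so all these lengths exceed a constant $\sigma'>0$.

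Let $k$ be a large leading index. If $\beta_{k+1},\dots,\beta_{k+N-1}$ were all nonnegative, then (2.2) and $c_j\to0$ would give $u_j^Tu_k\ge\frac12$ for $k\le j<k+N$. This would imply $u_k^T(x_{k+N}-x_k)\ge N\sigma/4>\Delta$. Hence $\beta_{j+1}<0$ for some $j$ in $[k,k+N-2]$. By (2.2), ray $j+1$ contains the point

$$x_{j+1}+\frac{s_j}{\sin\theta_{j+1}}u_{j+1}=x_j-\tau\frac{g_{j+1}}{\|g_{j+1}\|},\qquad \tau=s_j\cot\theta_{j+1}.$$

The sign of $\beta_{j+1}$ implies $g_j^Tg_{j+1}/\|g_{j+1}\|>\|g_{j+1}\|\ge\epsilon$. Since $\tau$ is small when $k$ is large, (2.1) gives $F_{j+2}\le F_j-\frac12\epsilon\tau$. Moreover $\tau\ge\sigma'c_{j+1}\ge\sigma'B^{-N}c_k$. Thus all large leading indices satisfy

$$c_k\le C'(F_k-F_{k+N}),\qquad C'=2B^N/(\epsilon\sigma'). \tag{2.6}$$

For any $i\ge k_0$, an index $j\ge i$ that maximizes $2^{-j}c_j$ is leading, and $c_i\le2^{i-j}c_j$. It follows that, for large $k$,

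$$\sum_{i\ge k}c_i\le2\sum_{j\ge k,\ j\text{ leading}}c_j\le2C'N(F_k-F^*).$$

By increasing the constant we obtain (2.4) for all $k$.

Let $Q_k=I-u_ku_k^T$. Equation (2.2) gives $\|Q_{k+1}-Q_k\|=O(c_{k+1})$. The point of $L_k$ nearest to the origin is $Q_kx_k=Q_kx_{k+1}$, so it also changes by $O(c_{k+1})$ when $k$ increases by one. Therefore $L_k$ converges to a line $L$, and by (2.4) the errors in its position and direction are $O(F_{k+1}-F^*)$. All limit points of the iterates lie on $L$.

Finally, $\beta_{j+1}<0$ infinitely often. For such $j$, rays $j$ and $j+1$ contain half-lines from $x_{j+1}$ whose directions are opposite in the limit. Each point of $L$ is thus a limit of points at which $F>F^*$. ∎

When $g$ is Lipschitz continuous, the classical theorem of Zoutendijk [11] shows that failure implies $\sum\cos^2\theta_k<\infty$. That bound would allow the lines to turn indefinitely, so the first power in (2.4) is important.

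## 3. The case of two variables

Let $n=2$, and continue to suppose that the assumptions of Theorem 1 hold and (1.3) fails. Take orthogonal coordinates $x=(t,z)$ in which $L$ is the $t$-axis. Only large $k$ are considered. The line $L_k$ is the graph of an affine function $h_k$, with slope $b_k$, and both coefficients of $h_k$ are $O(F_{k+1}-F^*)$. We say that a ray *passes over* $t$ if it contains a point with abscissa $t$.

By (1.2) we have $g_k=\gamma_k(-b_{k-1},1)$, where $|\gamma_k|$ is bounded above and away from zero. Put $a_k=b_{k-1}-b_k$ and $\rho_k=\gamma_{k+1}/\gamma_k$. Since $L_{k-1}$ and $L_k$ meet at $x_k$,

$$h_{k-1}(t)-h_k(t)=a_k(t-t_k). \tag{3.1}$$

The last two parts of (1.2) give

$$(t_{k+1}-t_k)\gamma_ka_k>0,\qquad a_k=(\rho_k-1)a_{k+1}. \tag{3.2}$$

We give step $k$ the type I (increase) if $\rho_k>1$, the type D (decrease) if $0<\rho_k<1$, and the type C (change of sign) if $\rho_k<0$. By (3.2), steps $k$ and $k+1$ move $t$ in opposite directions exactly when step $k$ has type D. Two lemmas restrict the order of the types.

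**Lemma 1.** *If $k$ is large and step $k$ has type C, then step $k-1$ has type D, step $k-2$ does not have type D, and $t_{k+1}$ lies beyond $t_{k-2}$ in the direction of step $k$.*

**Proof.** By reflecting the coordinates we assume $t_{k+1}>t_k$ and $\gamma_k>0>\gamma_{k+1}$, so $a_k>0$. Let $j$ be $k-1$ or $k-2$, and suppose that $h_j(t_{k+1})>h_k(t_{k+1})$. Both numbers are small, and $\partial F/\partial z$ is negative within a fixed distance of $x_{k+1}$. Hence $F(t_{k+1},h_j(t_{k+1}))<F_{k+1}<F_{j+1}$, so ray $j$ does not pass over $t_{k+1}$.

By (3.1) this remark applies to $j=k-1$. Thus step $k-1$ decreases $t$ and has type D, and $t_k<t_{k-1}<t_{k+1}$. Now (3.2) gives $|a_{k-1}|<a_k$, so

$$h_{k-2}(t_{k+1})-h_k(t_{k+1})=a_k(t_{k+1}-t_k)+a_{k-1}(t_{k+1}-t_{k-1})>0.$$

The remark therefore applies to $j=k-2$. Hence step $k-2$ also decreases $t$, and $t_{k-2}<t_{k+1}$. ∎

**Lemma 2.** *For each $\eta>0$ there are only finitely many $k$ such that step $k$ has type I, step $k+1$ has type D, and $|\rho_j-1|\ge\eta$ for $j=k-1,k,k+1$.*

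**Proof.** Suppose there are infinitely many. The three step-lengths are bounded away from zero, by the uniform continuity of $g$. Put $e_k=F_{k+1}-F^*$. After taking a subsequence and reflecting, we may assume that $h_k/e_k$ tends to an affine function $H$, and that $x_{k+i}\to(p_i,0)$ and $\gamma_{k+i}\to\bar\gamma_i>0$ for $i=0,1,2$, where

$$p_0<p_1<p_2,\qquad \bar\gamma_0<\bar\gamma_1,\qquad \bar\gamma_2<\bar\gamma_1.$$

Since $F\ge F^*$ on $L$, we have $e_k\ge F(x_{k+1})-F(t_{k+1},0)$. The mean value theorem then gives $\bar\gamma_1H(p_1)\le1$.

Ray $k$ passes over $p_2$, and $F(p_2,0)=F^*$. Hence $F(p_2,h_k(p_2))-F(p_2,0)\ge e_k$, which gives $\bar\gamma_2H(p_2)\ge1$.

Ray $k-1$ passes over $p_0$, because $t_k\to p_0$ and $s_{k-1}$ is bounded away from zero. Hence $F(p_0,h_{k-1}(p_0))-F(p_0,0)\ge e_k$. By (2.3) and (2.4) we have $a_k=O(c_k)=O(c_{k+1})=O(e_k)$, so (3.1) shows that $h_{k-1}(p_0)=h_k(p_0)+o(e_k)$. Thus $\bar\gamma_0H(p_0)\ge1$.

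It follows that $H(p_1)$ is less than both $H(p_0)$ and $H(p_2)$, which is impossible for an affine function. ∎

**Theorem 2.** *If $n=2$, the level set is bounded and $g$ is continuous, then the algorithm of Section 1 gives the limit (1.3).*

**Proof.** Suppose not, and let $R\ge1$ be an upper bound on $|\rho_j-1|$. Since $a_k\to0$, there are arbitrarily large $k$ such that $|a_j|\le|a_k|$ for all $j\ge k$. For these $k$ and any $N$, (3.2) gives

$$\prod_{j=k}^{k+N}|\rho_j-1|\ge1. \tag{3.3}$$

Each factor is then at least $R^{-N}$. Fix $N$, take such a $k$ sufficiently large, and consider the types of steps $k+1,\dots,k+N$. By the lemmas, the patterns IC, ID, CC and DDC do not occur. Hence the types form a string in which C and D alternate, then a string of D's, and then a string of I's, where any string may be empty.

In each of the last two strings $\gamma_j$ is monotonic, so $\sum|\rho_j-1|$ is bounded by a constant. In the first string, two steps $j$ and $j+4$ of type D move $t$ in the same direction. Lemma 1, applied to step $j+3$, shows that the later one begins beyond the end of the earlier one. Therefore the sum of $|t_{j+1}-t_j|$ over the D steps of this string is at most $2\Delta$.

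Since $g$ is uniformly continuous, it follows that at most $N_0$ of the steps of types I and D have $|\rho_j-1|>1/(4R^2)$, where $N_0$ is independent of $N$ and $k$. At least $(N-1)/2$ steps have these types. Thus the product (3.3) is at most

$$R^{N+1}(4R^2)^{N_0-(N-1)/2}=R^2(4R^2)^{N_0}2^{1-N},$$

which is less than one for large $N$. This contradiction proves the theorem. ∎

## 4. An example with three variables

As in [9], we choose the iterates first and fit a function to them afterwards. The extra requirement is that each iterate must be a global minimizer on its search line.

Write $x=(t,z)$ with $z\in\mathbb R^{n-1}$. Take distinct numbers $P_1,\dots,P_5$ and nonzero vectors $\Gamma_1,\dots,\Gamma_5\in\mathbb R^{n-1}$. A *model* consists of labels $i(k)\in\{1,\dots,5\}$, numbers $t_k$ and $w_k$, and vectors $\gamma_k$, such that $t_k-P_{i(k)}\to0$, $\gamma_k-\Gamma_{i(k)}\to0$ and

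$$w_k(t_{k+1}-t_k)>0,\qquad \frac{w_{k-1}}{w_k}=\frac{\gamma_k^T(\gamma_k-\gamma_{k-1})}{\|\gamma_{k-1}\|^2}. \tag{4.1}$$

We require also that this ratio is positive infinitely often, and that $w_k=O(q^k)$ for some $q\in(0,1)$. Define

$$h_k(t)=\sum_{j>k}w_j(t-t_j)\gamma_j,\qquad x_k=(t_k,h_k(t_k)),\qquad y_i^k=\Gamma_i^Th_k(P_i). \tag{4.2}$$

The graph $L_k$ of $h_k$ contains $x_k$ and $x_{k+1}$. Let $b_k$ be the slope of $h_k$, let $X$ be the closure of $\{x_k\}$, and let $\delta(x)$ be the distance from $x$ to $X$. In (4.3) and (4.5), $o(1)$ denotes a finite quantity that tends to zero when $k\to\infty$ and $x$ tends to one of the points $(P_i,0)$.

**Lemma 3.** *Given a model, let $\Phi$ be a continuously differentiable function of at most linear growth with $\nabla\Phi(P_i,0)=(0,\Gamma_i)$. Suppose that $f_k=\Phi(x_k)$ decreases strictly and that*

$$\Phi(x)\ge f_{k+1}-o(1)\,\delta(x),\qquad x\in L_k. \tag{4.3}$$

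*Then there are an index $K$ and a continuously differentiable $F$ with bounded level sets for which the algorithm, started at $x_K$, generates $x_{K+1},x_{K+2},\dots$. Each $x_{k+1}$ is the only global minimizer of $F$ on $L_k$, and the gradients are bounded away from zero.*

**Proof.** First we choose the gradients. Let $v_k=(1,b_k)$, so $v_{k-1}-v_k=w_k(0,\gamma_k)$. Let $\nu_k$ be the part of $(0,\gamma_k)$ orthogonal to $v_{k-1}$, so $\nu_k=(0,\gamma_k)+O(q^k)$. We have $v_k^T\nu_k=-w_k\|\nu_k\|^2$ and, by (4.1),

$$v_k^T\nu_{k-1}=-w_{k-1}\|\nu_{k-1}\|^2-w_k(0,\gamma_k)^T\nu_{k-1}=-w_k\{\|\gamma_k\|^2+O(q^k)\}.$$

The ratio of these two products is $1+O(q^k)$. Hence, for large $k$, there are positive numbers $\mu_k\to1$ such that the vectors $g_k=\mu_k\nu_k$ satisfy $v_k^T(g_k-g_{k-1})=0$.

The vector $d_k=\mu_kv_k/w_k$ is a positive multiple of $x_{k+1}-x_k$. It has the form $-g_k+\beta_kd_{k-1}$, and equations (1.2) hold, which forces $\beta_k$ to have the value (1.1). For large $k$ the sign of $\beta_k$ is that of $w_{k-1}/w_k$. Choose a large $K$ with $\beta_{K+1}>0$ and discard the earlier points, which preserves (4.3). Replace $d_K$ by $\tau d_K$ and $g_K$ by $-\tau d_K$, where $\tau=\|g_{K+1}\|^2/(\beta_{K+1}\|d_K\|^2)$. The first direction is now that of steepest descent, and (1.1) gives the same $d_{K+1}$ as before.

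Next we fit these gradients. Because $f_k$ decreases strictly, the $x_k$ are distinct isolated points of $X$. For each $k$, add to $\Phi$ the function $(g_k-\nabla\Phi(x_k))^T(x-x_k)$ multiplied by a scaled copy of a fixed smooth cut-off function. The cut-off is one near $x_k$, and the radius of its support is a third of the distance from $x_k$ to the rest of $X$. The supports are disjoint and $g_k-\nabla\Phi(x_k)\to0$, so the sum $\Psi$ is continuously differentiable. It has value $f_k$ and gradient $g_k$ at $x_k$, and $\Psi-\Phi=o(\delta)$ near each limit point of the iterates.

Finally we make the minima global. Let $E(x)$ be the supremum of zero and of the numbers $f_{k+1}-\Psi(x)$ for which $x\in L_k$. This function is locally bounded, and by (4.3) it vanishes on $X$. We claim that $E/\delta\to0$ as $\delta\to0$. Otherwise there are $\alpha>0$ and a sequence of pairs $(k,x)$ such that $x\in L_k\setminus X$, $x\to\bar x\in X$ and $f_{k+1}-\Psi(x)\ge\alpha\delta(x)$. We may assume that $k$ is constant or tends to infinity. In the first case (4.3) gives $\Phi(\bar x)=f_{k+1}$, so $\bar x=x_{k+1}$, and we contradict $g_{k+1}^Td_k=0$. In the second case $\Phi(\bar x)\le\lim f_k$, so $\bar x$ is a limit point, and we contradict (4.3).

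Thus $\Omega(r)=\sup\{E(x)/\delta(x):0<\delta(x)\le r\}$ is finite and tends to zero with $r$. For each integer $p$, mollification gives a smooth function $\zeta_p$ with values in $[0,1]$ that is one where $2^{p-1}\le\delta\le2^p$, is zero unless $2^{p-2}\le\delta\le2^{p+1}$, and has gradient $O(2^{-p})$. Put

$$F=\Psi+\sum_{p=-\infty}^{\infty}2^p\{\Omega(2^p)+2^p\}\zeta_p.$$

The sum is continuously differentiable, vanishes with its gradient on $X$, and is at least $E+\delta^2$. Hence $F$ has all the stated properties. ∎

In both of our examples $\Phi$ has the form

$$\Phi(t,z)=\sum_{i=1}^5\chi_i(t)\,\phi_i(\Gamma_i^Tz)+\psi(t). \tag{4.4}$$

The $\chi_i$ are smooth with disjoint compact supports, and $\chi_i=1$ near $P_i$. The functions $\phi_i$ and $\psi$ have bounded continuous derivatives, with $\phi_i(0)=0$, $\phi_i'(0)=1$ and $\psi(P_i)=\psi'(P_i)=0$. The derivative of the sum in (4.4) along $L_k$ tends to zero uniformly as $k\to\infty$. Therefore, for each $i$,

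$$\Phi(x)\ge\phi_i(y_i^k)-o(1)\,|t-P_i|,\qquad x=(t,h_k(t)), \tag{4.5}$$

and here the factor $o(1)$ is also uniformly bounded.

**Theorem 3.** *For every $n\ge3$ there are a continuously differentiable $F$ with bounded level sets and a starting point for which (1.3) fails, each $x_{k+1}$ being the only global minimizer of $F$ on $L_k$.*

**Proof.** Let the labels be $1,2,3,4,5$ repeated cyclically, with $t_k=P_{i(k)}$ and $\gamma_k=\Gamma_{i(k)}$, where

$$(P_1,\dots,P_5)=(0,\ 0.98,\ 0.9977,\ 1,\ 0.000149),$$

$$\Gamma_1=(2,2),\quad\Gamma_2=(4,0),\quad\Gamma_3=(7,17),\quad\Gamma_4=(6,1),\quad\Gamma_5=(56,316).$$

Zero components are appended if $n>3$. Conditions (4.1) hold for

$$(w_1,\dots,w_5)=(1705,\ 1705,\ 88,\ -1352,\ -50024/102340),\qquad w_{k+5}=\kappa w_k,$$

where $\kappa=102992\,|w_5|/(736\times1705)=0.0401175\ldots$. Table 1 gives the numbers

$$(1-\kappa)y_i^k=\sum_{j=k+1}^{k+5}w_j(P_i-t_j)\Gamma_i^T\gamma_j,$$

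rounded to the figures shown. Later rows follow from $y_i^{k+5}=\kappa y_i^k$.

Table 1. Values of $(1-\kappa)y_i^k$

| $k$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ | $i=5$ |
|---|---|---|---|---|---|
| 0 | **1346.57** | 13865 | 79870 | 24382 | 1347.18 |
| 1 | 1346.57 | **1034.3** | 1493.6 | 1469.3 | 1165.8 |
| 2 | 14177.5 | 1034.3 | **682.5** | 683.7 | 360377 |
| 3 | 18222.7 | 1076.2 | 682.5 | **672.3** | 846068 |
| 4 | 54.073 | 453.3 | 506.4 | 672.3 | **54.046** |

In each row the least entry occurs only at $i=i(k+1)$. Take $\phi_i(y)=y$ and $\psi=0$ in (4.4). Then $f_{k+1}=\min_iy_i^k<y_{i(k)}^k=f_k$. Every point of $X$ has one of the abscissae $P_i$, so (4.5) implies (4.3), and Lemma 3 applies. ∎

## 5. Short steps of density zero

To show that condition (a) of Theorem 1 cannot be relaxed, we need a cycle that can be interrupted by short steps at prescribed iterations and then resumed.

**Theorem 4.** *Let $n\ge6$ and let $S$ be any set of positive integers of density zero. Then there is an example with the properties of Theorem 3 in which $s_k\to0$ along $S$.*

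**Proof.** *The cycle.* Let $(P_1,\dots,P_5)=(0,261,265,270,5)$. Define a symmetric matrix $G$ by the diagonal $(299.48,\ 15039,\ 15038,\ 299.48,\ 15038)$ and the equations $(P_i-P_j)G_{ij}=M_{ij}$, where

$$M=\begin{pmatrix}0&-16965&-16960&-16950&-4505\\16965&0&9515&-4500&242965\\16960&-9515&0&-4505&233450\\16950&4500&4505&0&16960\\4505&-242965&-233450&-16960&0\end{pmatrix}.$$

Each sum $\sum_{j\ne i}|G_{ij}|/(G_{ii}G_{jj})^{1/2}$ is less than $0.91$, so $G$ is positive definite. Hence there are vectors $\Gamma_i\in\mathbb R^{n-1}$ with $\Gamma_i^T\Gamma_j=G_{ij}$. Note that every $G_{i1}$ is positive.

When the $\gamma_k$ are taken from these vectors, the ratio in (4.1) is $50$ for the changes of label $1\to2$, $1\to3$ and $4\to5$. It is $-1/75$ for $2\to4$, it is $-1/25$ for $3\to4$ and $5\to1$, and it is positive for $4\to1$.

Table 2 follows the labels $1,2,4,5,1,3,4,5,1,3,\dots$, with weights $w$ that have these ratios. We begin with $T_i=33401.7$ for all $i$, and a row with label $j$ subtracts $wM_{ij}$ from $T_i$. The entries are exact.

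Table 2. The numbers $T_i$

| Label | $w$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ | $T_5$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 33401.7 | **16436.7** | 16441.7 | 16451.7 | 28896.7 |
| 2 | 0.02 | 33741 | 16436.7 | 16632 | **16361.7** | 33756 |
| 4 | −1.5 | **8316** | 9686.7 | 9874.5 | 16361.7 | **8316** |
| 5 | −0.03 | **8180.85** | 16975.65 | 16878 | 16870.5 | 8316 |
| 1 | 0.75 | 8180.85 | 4251.9 | **4158** | **4158** | 4937.25 |
| 3 | 0.015 | 8435.25 | 4109.175 | 4158 | **4090.425** | 8439 |

The $T_i$ of the last row are a quarter of those of the second, and the next weight is $-1.5/4$. Thus the last four rows repeat with the factor $\frac14$. The row minima are positive and strictly decreasing, and each is attained at the next label. After label 4 the minimum is also attained at label 1, which allows the cycle to be interrupted.

*The model.* Enlarge $S$ to an infinite set $S'$ of density zero that contains all but finitely many members of every translate $S+K$, $K\ge0$. This is achieved by adjoining to each member of $S$ an interval whose length tends to infinity sufficiently slowly. It suffices to obtain $s_k\to0$ along $S'$, and we may then discard finitely many iterations whenever we wish.

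Divide the indices into consecutive blocks of four. Call a block *short* if it meets $S'$, and call a maximal string of other blocks a *stage*. In a stage use the labels of Table 2, except that the final label 5 is replaced by 1, and let $\gamma_k=\Gamma_{i(k)}$.

If the $j$th block is short, give it the label 1 throughout and the vectors $\Gamma',\Gamma_1,\Gamma',\Gamma_1$. Here $\|\Gamma'\|=\|\Gamma_1\|$, and the cosine of the angle between these vectors is $1-\epsilon_j$, where $\epsilon_j>0$ is small. If a stage follows, change the last vector to $(1+\epsilon_j)\Gamma_1$. The ratio (4.1) is then $\epsilon_j$ at each index of the block, except that it is $2\epsilon_j(1+\epsilon_j)$ at a changed vector. At the start of the following stage it is $-\epsilon_j/(1+\epsilon_j)^2$.

Define $w_k$ by these ratios, so that it is positive at the start of each stage. Let $\epsilon_j\to0$ so slowly that the sum of $\log(1/\epsilon_j)$ over the short blocks with $j\le J$ is $o(J)$. This is possible because they have density zero. Every other block reduces $|w_k|$ by the factor $\frac14$, apart from one bounded factor for each stage. Hence $w_k=O(q^k)$ for some $q<1$.

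Consider two consecutive stages. Let $l$ be the last index with label 4 in the first, and let $m$ be the first index of the second. We call $x_{l+1},\dots,x_m$ a *cluster*. We have $w_k<0$ for $l\le k<m$ and, uniformly as $l\to\infty$,

$$|w_l|+\dots+|w_k|=o(|w_{k+1}|),\qquad l<k<m. \tag{5.1}$$

Choose a positive $r\le w_l^2$ that is less than a tenth of its value for the previous cluster, and choose

$$-2r\ge t_{l+1}>t_{l+2}>\dots>t_m\ge-3r.$$

Outside the clusters let $t_k=P_{i(k)}$. We now have a model, and $s_k\to0$ along $S'$.

*The function $\Phi$.* For each cluster let $\psi(t)=-t\,\Gamma_1^Tb_l$ on $[-4r,-r]$, using a scaled cut-off with support in $[-5r,-r/2]$. Let $\psi$ be zero elsewhere. These supports are disjoint and $b_l\to0$, so $\psi$ has the properties required in (4.4).

Equation (4.2) gives

$$y_i^k=y_i^{k-1}-w_k(P_i-t_k)\Gamma_i^T\gamma_k. \tag{5.2}$$

Let $\sigma$ be the first weight of a stage. From the first index of the stage to its last label 4, we therefore have $y_i^k=Y_i+\sigma T_i^k$, where $T^k$ is the corresponding row of Table 2 and the $Y_i$ are constants of the stage. If primes denote the next stage, then (5.1) and (5.2) give

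$$Y_i'=Y_i-\{33401.7+o(1)\}\sigma'. \tag{5.3}$$

Consider the intervals $[Y_i,\ Y_i+16436.7\sigma]$ of successive stages. They decrease to zero. By (5.3) the gap between two of them is $\{16965+o(1)\}\sigma'$, while $Y_1-Y_i$ changes by only $o(\sigma')$. After discarding some stages, we can therefore define

$$\phi_i(y)=y+Y_1-Y_i$$

on each interval and interpolate smoothly in the gaps with positive slope $1+o(1)$. We put $\phi_i(y)=y$ for $y\le0$, and use slope one above the first interval. The $\phi_i$ are increasing and have the properties required in (4.4), and we take $\phi_1$ to be the identity.

*The values $f_k$.* From the first index of a stage to its last label 4, these definitions give

$$f_{k+1}=Y_1+\sigma\min_iT_i^k=\min_i\phi_i(y_i^k). \tag{5.4}$$

This includes $k=l$, because the choice of $\psi$ makes $\Phi$ equal to $y_1^l$ on the part of $L_l$ above $[-4r,-r]$. More generally, for $l\le k<m$ and $-4r\le t\le-r$, we have

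$$\Phi(t,h_k(t))=f_{k+1}-\xi_k(t_{k+1}-t),\qquad \xi_k=\sum_{j=l+1}^k|w_j|\,\Gamma_1^T\gamma_j. \tag{5.5}$$

Thus $f_k$ decreases strictly in a cluster. By Table 2, $f_l-f_{l+1}$ is a fixed positive multiple of $|w_l|$. Also $f_m=y_1^m+O(r)$, so $f_m-f_{m+1}=16965w_m+O(r)$. Hence the whole sequence $f_k$ decreases strictly from some index onwards, and

$$r=o(f_l-f_{l+1}),\qquad r=o(f_m-f_{m+1}). \tag{5.6}$$

For $l<k<m$ we have $w_k<0$, $P_i>t_k$ and $\Gamma_i^T\gamma_k>0$, so (5.2) shows that every $y_i^k$ increases. Together with (5.4), this proves

$$\phi_i(y_i^k)\ge f_{k+1}\qquad\text{for all }i\text{ and }k. \tag{5.7}$$

*Condition (4.3).* Let $x=(t,h_k(t))$. If $\delta(x)\ge\frac14|t-P_i|$ for some $i$, then (4.5) and (5.7) give (4.3). Otherwise the nearest point of $X$ is a member $x_j$ of a cluster, and $\delta(x)<\frac14|t|$. This forces $-4r\le t\le-r$ and $\delta(x)<r$, so $\Phi(x)=f_j+O(r)$.

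By (4.5) and (5.7) we also have $\Phi(x)\ge f_{k+1}-O(r)$, so (5.6) excludes $k<l$. If $k\ge m$, then (5.6) gives $\Phi(x)\ge f_m-O(r)>f_{k+1}$.

There remains the case $l\le k<m$, where (5.5) applies. If $j\le k+1$, then $t_{k+1}-t\le t_j-t\le\delta(x)$. If $j>k+1$, then, writing $x_j=(t_j,z_j)$, we have

$$\Gamma_1^T\{h_k(t_j)-z_j\}=\sum_{p=k+1}^{j-1}|w_p|(t_p-t_j)\Gamma_1^T\gamma_p\ge\tfrac12G_{11}|w_{k+1}|(t_{k+1}-t_j).$$

The left side is $O(\delta(x))$. In both cases, therefore, $t_{k+1}-t$ is at most a constant multiple of $\delta(x)/|w_{k+1}|$. Since $\xi_l=0$ and, by (5.1), $\xi_k=o(|w_{k+1}|)$, equation (5.5) gives (4.3). Lemma 3 completes the proof. ∎

Theorems 1 and 4 show that, for $n\ge6$, Powell's hypothesis can be replaced by "$s_k\to0$ along $S$" if and only if $S$ has positive upper density. For $n=2$ it can be omitted, and for $n=3,4,5$ it cannot. We have not decided whether some sets of density zero suffice in those three dimensions. Our examples are claimed only to have continuous first derivatives, which is the smoothness assumed in [8].

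## References

[1] Y.-H. Dai, "Convergence properties of the BFGS algorithm", *SIAM Journal on Optimization* 13 (2002) 693–701.

[2] R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants", arXiv:2609.09686 (2026).

[3] J.C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization", *SIAM Journal on Optimization* 2 (1992) 21–42.

[4] L. Grippo and S. Lucidi, "A globally convergent version of the Polak–Ribière conjugate gradient method", *Mathematical Programming* 78 (1997) 375–391.

[5] W.W. Hager and H. Zhang, "A survey of nonlinear conjugate gradient methods", *Pacific Journal of Optimization* 2 (2006) 35–58.

[6] W.F. Mascarenhas, "The BFGS method with exact line searches fails for non-convex objective functions", *Mathematical Programming* 99 (2004) 49–61.

[7] E. Polak and G. Ribière, "Note sur la convergence de méthodes de directions conjuguées", *Revue Française d'Informatique et de Recherche Opérationnelle* 3 (1969) 35–43.

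[8] M.J.D. Powell, "Restart procedures for the conjugate gradient method", *Mathematical Programming* 12 (1977) 241–254.

[9] M.J.D. Powell, "Nonconvex minimization calculations and the conjugate gradient method", in: D.F. Griffiths, ed., *Numerical analysis*, Lecture Notes in Mathematics 1066 (Springer, Berlin, 1984) pp. 122–141.

[10] M.J.D. Powell, "On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables", *Mathematical Programming* 87 (2000) 281–301.

[11] G. Zoutendijk, "Nonlinear programming, computational methods", in: J. Abadie, ed., *Integer and nonlinear programming* (North-Holland, Amsterdam, 1970) pp. 37–86.
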